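# A Short Proof of the Hammer-Spammer Guarantee for Crowdsourcing with an Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

Strimel and Stelmakh showed that counting ontology violations in approval votes separates careful workers from spammers, with an error probability exponentially small in the number of questions. We give a short, self-contained proof of their theorem. Grouping each careful answer into blocks reduces their series calculation to the fact that the probabilities of disjoint events sum to at most one. A single tail estimate then covers both kinds of worker. The algorithm is unchanged, and the guarantee is slightly stronger.

## 1 Introduction

A requester who buys labels from a crowd would like to know which workers are answering at random, even when no true labels are available. Suppose that workers may approve several alternatives per question, as in [SZP15], and that we know which alternatives resemble each other. A worker who marks a word as "Russian or Ukrainian" has probably read it. A worker who keeps giving answers like "Russian or French" probably has not.

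Strimel and Stelmakh [SS17] turn this observation into an algorithm. Their statistic is an unlabeled error rate, a notion used for learning with ontologies in [BBM13]. Their main result [SS17, Theorem 3.1] bounds the probability that a threshold on this statistic misclassifies a worker.

The proof in [SS17] is the only earlier one we know. It bounds a careful worker's mean by a two-parameter series, which it evaluates by shifting, subtracting and applying summation formulas. It then carries out two separate calculations with Hoeffding's inequality [Hoe63].

In this work we keep the plan of bounding means and then applying concentration, along with the easy computation of the spammer's mean. We replace the series manipulation by a counting argument, and the two tail calculations by one. The standard ingredients are the negative binomial distribution and the textbook proof of Hoeffding's lemma [BLM13, Lemma 2.2]. We write both out, so the proof cites neither a lemma of [SS17] nor a concentration theorem.

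## 2 Problem Formulation

### 2.1 Setting

There are $n$ questions with a common finite set $V$ of alternatives. The *ontology* is a graph $G=(V,E)$ of maximum degree $\Delta$, whose edges join *similar* alternatives. Its complement is $G'=(V,E')$, and we assume $E'\neq\emptyset$.

A worker answers each question by approving a subset of $V$. A *conflict* is an edge of $E'$ with both ends approved. For a given worker, let $X_j\in[0,|E'|]$ be the number of conflicts in answer $j$. The worker's *unlabeled error rate* is

$$\mathrm{err}_{unl}=\frac1n\sum_{j=1}^n X_j .$$

A worker's answers to different questions are independent, as they must be for the use of Hoeffding's inequality in [SS17]. They need not be identically distributed.

### 2.2 Proposed Idea

First, think of a careful answer as one block of mutually similar alternatives together with $\ell$ singleton blocks. There are $\binom{\ell+1}{2}$ pairs of blocks, and each pair carries at most $\Delta+1$ conflicts. This removes the graph from the calculation.

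Second, the remaining quantity $\binom{\ell+1}{2}2^{-\ell}$ is four times the probability that a fair coin shows its third head on toss $\ell+2$. A careful worker therefore averages at most $4(\Delta+1)$ conflicts.

Last, the algorithm's threshold lies halfway between this number and the lower bound on a spammer's mean. After a change of sign, the two ways of misclassifying a worker are the same problem.

## 3 Hammers and Spammers

A *$q$-spammer* approves each alternative independently with probability $q$.

A worker is a *$p$-hammer* if each answer $j$ splits into a possibly empty *core* of pairwise similar alternatives and $L_j$ further alternatives, called *strays*, where

$$\Pr[L_j=\ell]\le p^\ell\qquad\text{for all }\ell\ge1 .$$

Hammers are described in two ways in [SS17], each in terms of the alternative $u$ that the worker believes correct. They fit our definition as follows.

- **In the proof of their theorem** (their Appendix A), the bound $p^\ell$ is imposed on the number of approvals other than $u$. Take the core to be $\{u\}$, or empty if $u$ is not approved. This covers every ontology graph.
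- **In their Section 3**, the bound is imposed only on the number of approvals dissimilar to $u$. Take these as the strays and the other approvals as the core. The core is automatically pairwise similar when $G$ is a disjoint union of cliques, as in their language ontology. On other graphs this is an assumption that [SS17] also makes implicitly, since their count $\binom{\ell+1}{2}+\ell\Delta$ has no term for conflicts inside the core. Section 4 shows that the theorem is false without some such assumption.

The algorithm of [SS17] takes a lower bound $q_{\min}$ on the spammers' parameters.

> **HAMMER-SPAMMER CLASSIFICATION ALGORITHM** [SS17]
>
> - Set $\tau=2(\Delta+1)+\frac12|E'|q_{\min}^2$.
> - Report "hammer" for each worker with $\mathrm{err}_{unl}<\tau$, and "spammer" for all others.

**Theorem 3.1.** *Let $c>2$ and $q_{\min}\ge c\sqrt{(\Delta+1)/|E'|}$. For any $p$-hammer with $p\le\frac12$, and for any $q$-spammer with $q\ge q_{\min}$, the probability of misclassification is at most*

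$$\exp\left(-\frac12\Big(1-\frac4{c^2}\Big)^2nq_{\min}^4\right).$$

Since $\frac12(1-\frac4{c^2})^2=\frac12-\frac4{c^2}+\frac8{c^4}$, this implies the bound $\exp\big(-(\frac12-\frac4{c^2})nq_{\min}^4\big)$ that [SS17] state for $c>2\sqrt2$. Their sample complexity bound follows with the same improvement.

**Corollary 3.1.1.** *Suppose every worker satisfies the hypotheses of Theorem 3.1. If $\epsilon,\delta\in(0,1)$ and*

$$n\ge\frac{2}{(1-4/c^2)^2\,q_{\min}^4}\ln\frac1{\epsilon\delta},$$

*then with probability at least $1-\delta$ the fraction of misclassified workers is at most $\epsilon$.*

Appendix A contains both proofs.

## 4 Discussion

We close with two remarks on the hammer model. Neither is needed for the proofs.

**Conflicts inside the core cannot be left unrestricted.** Let $G$ be a star with 20 leaves, so that $\Delta=20$ and $|E'|=190$. The values $c=3$ and $q_{\min}=1$ meet the numerical hypotheses of [SS17], because $9\cdot21\le190$. Consider a worker who always believes that the center is correct and approves everything. No approval is dissimilar to the center, so this worker is a hammer under the literal wording of [SS17, Section 3]. Yet $\mathrm{err}_{unl}=190>137=\tau$, and the worker is always misclassified. In fact, these answers are identical to those of a $1$-spammer, so no algorithm could tell the two apart.

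**What holds under that literal wording.** Suppose a hammer with $p\le\frac12$ may approve any neighbors of $u$ whatever. A conflict lies among those neighbors, or among $u$ and the strays, or between a neighbor and a stray. Hence $X_j\le\binom\Delta2+\binom{L_j+1}2+\Delta L_j$, and

$$\mathbf E[X_j]\le h':=\binom\Delta2+4+2\Delta .$$

Here we used the coin argument and $\sum_{\ell\ge1}\ell2^{-\ell}=2$. For $\Delta\le5$ we have $h'\le4(\Delta+1)$, so Theorem 3.1 holds unchanged. For any graph with $s:=|E'|q_{\min}^2>h'$, the tail estimate in Appendix A shows that the threshold $(h'+s)/2$ has error probability at most $\exp\big(-n(s-h')^2/(2|E'|^2)\big)$.

## A Proofs

*Proof of Theorem 3.1.* Put $h=4(\Delta+1)$ and $s=|E'|q_{\min}^2$. Then $\tau=(h+s)/2$, and the hypothesis on $q_{\min}$ says that $h\le4s/c^2$.

**Means.** A spammer approves both ends of each edge of $E'$ with probability $q^2$, so $\mathbf E[X_j]\ge s$.

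For a hammer, make the core one block and each stray a block of its own. No conflict lies inside a block. Of any two blocks, one is a singleton and the other has at most $\Delta+1$ elements, because the core is a clique of $G$. Hence $X_j\le(\Delta+1)\binom{L_j+1}2$, and

$$\mathbf E[X_j]\le h\sum_{\ell\ge1}\binom{\ell+1}2 2^{-(\ell+2)}\le h .$$

The last inequality holds because the $\ell$-th term is the probability that a fair coin shows its third head on toss $\ell+2$, and these events are disjoint.

**Tail.** Let $Z_j=\pm(X_j-\tau)/|E'|$, with sign $+$ for a hammer and $-$ for a spammer. In both cases misclassification implies $\sum_jZ_j\ge0$, each $Z_j$ lies in an interval of length one, and

$$\mathbf E[Z_j]\le-\frac{s-h}{2|E'|}\le-g,\qquad\text{where }g=\frac12\Big(1-\frac4{c^2}\Big)q_{\min}^2>0 .$$

The claimed bound $e^{-2g^2n}$ is now Hoeffding's inequality, whose usual proof we include. The function $\psi(\lambda)=\ln\mathbf E[e^{\lambda Z_j}]$ has $\psi(0)=0$ and $\psi'(0)\le-g$. Its second derivative is the variance of $Z_j$ under the distribution reweighted in proportion to $e^{\lambda Z_j}$. This is at most $\frac14$, since $Z_j$ stays within $\frac12$ of the midpoint of its interval. Taylor's theorem gives $\psi(4g)\le-4g^2+(4g)^2/8=-2g^2$. By Markov's inequality and independence,

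$$\Pr\Big[\sum_{j=1}^nZ_j\ge0\Big]\le\prod_{j=1}^n\mathbf E\big[e^{4gZ_j}\big]\le e^{-2g^2n}. \qquad\square$$

*Proof of Corollary 3.1.1.* By Theorem 3.1 and the choice of $n$, the expected fraction of misclassified workers is at most $\epsilon\delta$. By Markov's inequality, this fraction exceeds $\epsilon$ with probability at most $\delta$. $\square$
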